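# Online Assortment Optimization with Markovian Cross-Category Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with limited inventory serves an adversarial sequence of customers, each of whom shops through a directed acyclic graph of product categories. Preferences in the root categories are customer-specific. Later choices are Markovian: they depend on the customer only through a preceding choice. For one category and large inventories, the best competitive ratio is known to be $1-1/e$. We determine the best ratio for every depth $L$, assuming large inventories, regular choice models, one price per item, and a seller who may adapt each assortment to the preceding choice. It equals $\Gamma_L$, where

$$\Gamma_0=1,\qquad \Gamma_k=\Gamma_{k-1}\bigl(1-e^{-1/\Gamma_{k-1}}\bigr).$$

This is about $0.502$ for two categories and is asymptotic to $1/\ln L$. A deterministic bid-price algorithm attains it for all prices and choice probabilities, and no randomized algorithm does better. We also find the exact ratio when $M$ fare classes share a resource and, for one price per item, the exact deterministic ratio at every inventory level. In the Markov chain model of El Housni, Sun, and Udwani, the algorithm keeps its guarantee while fixing all assortments before each visit. For large inventories, it is optimal there up to a factor $1+o(1)$ as $L$ grows.

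## 1. Introduction

Complementarity changes what a unit of inventory is worth. A phone may earn little on its own and still be valuable because its buyer goes on to purchase a case and a service plan. That value lasts only while suitable cases remain in stock. Conversely, a stock of cases is of little use once the matching phone has sold out. A seller who steers customers among phones is therefore allocating inventory in every later category as well.

El Housni, Sun, and Udwani (2025) introduced a tractable model of such purchases. The choice in one category determines the customer's initial preference in the next, after which she substitutes among the offered products. When substitution follows a Markov chain (MC), they compute optimal assortments by backward induction. Their problem is static and has no inventory constraints.

For a single category, limited inventory is well understood even when demand cannot be forecast. With large inventories, inventory balancing earns a $1-1/e$ fraction of the clairvoyant revenue on every arrival sequence, and this is optimal (Golrezaei et al. 2014). That analysis relies on two facts: a sale has a fixed value, and a stockout never reduces demand for other products. Complementarity removes both. General online packing algorithms handle baskets, but their guarantees deteriorate with the range of the rewards.

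We ask whether a guarantee independent of prices survives under complementarity, and what the best such guarantee is. The Markov property turns out to be decisive. It gives each product a single value, common to all customers, that can only fall as inventory is depleted.

### 1.1 Summary of Our Results

Let $L$ be the largest number of categories on a directed path, and let $M$ bound the number of products that share one resource. Define

$$\Gamma_0(M)=1,\qquad \Gamma_k(M)=\Gamma_{k-1}(M)\Bigl(1-e^{-1/(M\Gamma_{k-1}(M))}\Bigr).\tag{1}$$

All results assume regular choice models, a class that includes every random utility model.

**The optimal competitive ratio.** In the *personalized* setting, the seller selects each assortment after seeing the choice that influences it. We give a deterministic algorithm whose competitive ratio tends to $\Gamma_L(M)$ as inventories grow (Theorem 1). No randomized algorithm exceeds $\Gamma_L(M)$, however large the inventories are (Theorem 2). The losses of successive categories accumulate far more slowly than a product of single-category ratios would suggest.

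| $L$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\Gamma_L(1)$ | 0.632 | 0.502 | 0.434 | 0.390 | 0.360 | 0.285 |
| $\Gamma_L(2)$ | 0.393 | 0.283 | 0.235 | 0.207 | 0.188 | 0.145 |
| $(1-1/e)^L$ | 0.632 | 0.400 | 0.253 | 0.160 | 0.101 | 0.010 |

**Finite inventories.** Theorem 1 also gives an explicit ratio for finite inventories. In the personalized setting with $M=1$, this ratio is the best possible for deterministic algorithms at every depth and every inventory level (Theorem 3).

**Markov chain substitution.** In the MarkovMC model of El Housni et al., the same guarantees hold when all assortments must be fixed before the customer's first choice. Each arrival requires one pass of their backward induction. Within this narrower model, no algorithm exceeds $\Gamma_{\lceil L/2\rceil}(M)$ (Theorem 4). These two bounds agree asymptotically in $L$, but they do not determine the exact ratio for a fixed $L\ge2$.

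**Extensions.** Suppose that a product's value, including the purchases it triggers, is at most $H$ times its own price. For $M=1$, large inventories, and unrestricted depth, the best ratio in both settings above is $(1+o(1))/\ln H$ (Theorem 5). We also show that two categories already rule out any positive ratio if cross-category transitions may vary by customer. Without personalization, the same is true if the substitution matrix may depend on the upstream choice (Proposition 2).

*Outline.* Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 proves the impossibility results. Section 5 contains the extensions, and Section 6 concludes.

### 1.2 Related Work

**Assortment optimization with complementarity.** We take the sequential model, the treatment of multiple parents, and the recursion for adjusted prices from El Housni et al. (2025). We also use their observation that one downstream MC assortment is optimal for all upstream choices, which rests on Blanchet et al. (2016). Our personalized setting includes the sequential logit model of Ke and Wang (2022). Chen et al. (2024) obtain a ratio of $1/4$ for add-on recommendations under adversarial arrivals. Their seller cannot withhold the primary item, so the two problems are not comparable.

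**Online matching and assortment.** The case $L=1$ goes back to Karp et al. (1990), Kalyanasundaram and Pruhs (2000), and Golrezaei et al. (2014). Ma and Simchi-Levi (2020) allow several prices per item, and their worst-case ratio for $M$ prices is $\Gamma_1(M)$. Our analysis follows the primal-dual method of Buchbinder et al. (2007), and our hard instances use the nested demand sets familiar from this literature. What is new is a bid price driven by a changing continuation value, the weighting of levels that produces (1), and a composition of hard instances that matches it.

**Online packing and routing.** Logarithmic ratios are classical in routing and packing (Awerbuch et al. 1993, Buchbinder and Naor 2009), but there they depend on the range of reward per unit of resource. Tröbst and Udwani (2024) obtain the asymptotically tight ratio $1/\ln k$ for fractional matching with hyperedges of size $k$, either unweighted or with free disposal. Borst et al. (2024) find the exact ratio $(e-1)/(e+1)$ for unweighted fractional matching when each hyperedge has two offline vertices. Those problems have no Markov structure.

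Lavastida et al. (2021) study online flow to a single sink through capacitated vertices, which corresponds to the deterministic, equal-price case of our problem. Their focus is on predictions. The worst-case ratio $1/(L+1)$ appears in their work, and we do not claim the unit-inventory case of Theorem 3 as new.

## 2. Model

### 2.1 Choice Model

The categories form a directed acyclic graph with edge set $\mathcal E$. The *level* $k(W)$ of category $W$ is the number of categories on a longest path ending at $W$. Roots have level 1, and the *depth* $L$ is the largest level.

Category $W$ has a finite product set $\mathcal N_W$ and an outside option $0_W$. For $S\subseteq\mathcal N_W$, write $S^+=S\cup\{0_W\}$. Product $j$ has price $r_j\ge0$, and outside options have price zero. A choice model $\phi$ assigns to each $S$ a distribution $\phi(\cdot,S)$ on $S^+$. We assume throughout that choice models are *regular*:

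$$\phi(j,S)\ge\phi(j,S')\qquad\text{whenever } j\in S\subseteq S'.$$

Customers $t=1,\dots,T$ arrive one at a time and visit the categories in a topological order.

- In a root $U$, customer $t$ follows her own model $\phi^t_U$, which is revealed when she arrives.
- In any other category $W$, she independently draws an *anchor* parent $U$ with probability $\omega_{UW}$. If her outcome in $U$ was $i\in\mathcal N_U^+$, she follows the model $\phi_{W|i}$.

The weights $\omega_{UW}$ and the models $\phi_{W|i}$ are known and do not depend on $t$. This is the Markov assumption.

A *personalized* policy selects the assortment for $W$ when the customer reaches it, knowing her earlier outcomes and her anchor. If $W$ has one parent, the anchor carries no information. A *non-personalized* policy fixes all assortments at the start of each visit and observes only the final basket.

In the *MarkovMC* model, each non-root category $W$ has one transition matrix $\rho^W$, under which $0_W$ is reachable from every product. A customer following $\phi_{W|i}$ starts at a state drawn from a distribution $\lambda^{W}_i$ and moves according to $\rho^W$ until she reaches $S^+$.

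### 2.2 Inventories and Benchmark

Each sale of product $j$ consumes one unit of an associated resource. Let $c_j$ be the initial inventory of that resource. At most $M$ products share a resource. They may differ in price and in the purchases they trigger, as fare classes on one flight do. A policy may never oversell a resource.

The arrival sequence, including its length, is fixed in advance and is unknown to the seller. Let $\mathrm{OPT}$ be the largest expected revenue of a personalized policy that knows the sequence but not the realizations of future anchors and choices. An algorithm with expected revenue $\mathrm{ALG}$ is *$\Gamma$-competitive* on an instance if $\mathrm{ALG}\ge\Gamma\cdot\mathrm{OPT}$ for every arrival sequence.

## 3. Online Assortment Optimization

### 3.1 Adjusted Prices

Let $\beta\ge0$ assign a bid price to every product, with $\beta_{0_W}=0$. In reverse topological order, define for $i\in\mathcal N_U^+$

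$$Q_i(\beta)=r_i+\sum_{W:(U,W)\in\mathcal E}\omega_{UW}V_{W|i}(\beta),\qquad \pi_i(\beta)=Q_i(\beta)-\beta_i,\tag{2}$$

where

$$V_{W|i}(\beta)=\max_{S\subseteq\mathcal N_W}\ \sum_{j\in S^+}\phi_{W|i}(j,S)\,\pi_j(\beta).\tag{3}$$

Thus $Q_i$ is the adjusted price of $i$ before its own bid price is charged, and $\pi_i$ is its net value. For a root $U$, define $V_U^t(\beta)$ by (3) with $\phi_U^t$ as the choice model. Let $V^t(\beta)$ be the sum of $V_U^t(\beta)$ over the roots.

**Lemma 1.**

1. *All the quantities $Q_i$, $V_{W|i}$, and $V_U^t$ are nonnegative and nonincreasing in $\beta$.*
2. *Each maximum is attained by an assortment whose products all satisfy $\pi_j>0$.*
3. *In the MarkovMC model, one such assortment attains $V_{W|i}$ for all $i$ simultaneously.*

*Proof.* Use reverse topological induction. The empty assortment has value $\pi_{0_W}=Q_{0_W}\ge0$, which gives nonnegativity. Monotonicity is preserved by (2) and (3).

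The objective in (3) equals

$$\pi_{0_W}+\sum_{j\in S}\phi(j,S)(\pi_j-\pi_{0_W}).$$

By regularity, deleting all products with $\pi_j\le\pi_{0_W}$ does not reduce it. This proves part 2.

For a fixed transition matrix and fixed prices, an MC model has an assortment that is optimal for every initial distribution, and it can be found in polynomial time (Blanchet et al. 2016; see El Housni et al. 2025, Appendix B.1). Apply this with prices $\pi_j-\pi_{0_W}$, and then delete products as above. ∎

Consider one visit by customer $t$ under any policy, conditional on all earlier visits. Let $I_W$ be her outcome in $W$. The anchor in $W$ is independent of her earlier outcomes, so for any fixed $\beta$,

$$\mathbb E\,\pi_{I_U}\le V_U^t\quad(U\text{ a root}),\qquad \mathbb E\,\pi_{I_W}\le\sum_{U:(U,W)\in\mathcal E}\omega_{UW}\,\mathbb E\,V_{W|I_U}\quad(W\text{ not a root}).\tag{4}$$

Equality holds if the policy always offers maximizing assortments.

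**Lemma 2.** *For every $\beta\ge0$,*

$$\mathrm{OPT}\le\sum_jc_j\beta_j+\sum_{t=1}^TV^t(\beta).$$

*Proof.* Sum (4) over all categories and expand the left side using (2). The terms $\omega_{UW}\mathbb E V_{W|I_U}$ cancel, leaving

$$\mathbb E\sum_W(r_{I_W}-\beta_{I_W})\le V^t(\beta).\tag{5}$$

Now sum over $t$, and note that a feasible policy sells product $j$ at most $c_j$ times. ∎

### 3.2 The Algorithm and Its Guarantee

Suppose that every resource has at least $Mb$ units, where $b\ge1$ is an integer. For $A\ge1$, let

$$g(A)=\Bigl(1+\frac{A}{Mb+M-1}\Bigr)^b,\qquad F(A)=\frac{A}{1-1/g(A)}.$$

Set $C_0=1$ and $C_k=F(C_{k-1})$, and write $\Gamma_L(M,b)=1/C_L$. The sequence $C_k$ is increasing. Since $g(A)\to e^{A/M}$ as $b\to\infty$, we have $\Gamma_L(M,b)\to\Gamma_L(M)$.

Single-category balancing raises a bid price after each sale, by an amount tied to the product's price. We make two changes. First, the increase is tied to the current adjusted price $Q_j$, so even a free product is rationed when it leads to valuable purchases. Second, bid prices grow at a different rate $A_k$ on each level.

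> **Algorithm 1 (Cross-Category Balancing).**
>
> **Input:** rates $A_1,\dots,A_L\ge1$. Initialize $\beta=0$.
>
> For each arriving customer:
>
> 1. Compute $Q(\beta)$ and $\pi(\beta)$ from (2) and (3).
> 2. In each category, offer a maximizing assortment whose products all have $\pi_j>0$. In the MarkovMC model, use the common assortment of Lemma 1 in non-root categories.
> 3. After the visit, update each purchased product $j$, of level $k$, using the value $Q_j$ from step 1:
> $$\beta_j\leftarrow\beta_j+\frac{A_k}{c_j}\Bigl(\beta_j+\frac{Q_j}{g(A_k)-1}\Bigr).$$

Since $F(A)-A=A/(g(A)-1)$, the increase $\Delta\beta_j$ in step 3 satisfies

$$c_j\,\Delta\beta_j=F(A_k)\,Q_j-A_k\,\pi_j.\tag{6}$$

Choosing $A_{k+1}=F(A_k)$ makes these expressions telescope along the customer's path.

**Theorem 1.** *Consider an instance of depth $L$ with regular choice models, at most $M$ products per resource, and at least $Mb$ units of each resource. Algorithm 1 never oversells. With $A_k=C_{k-1}$, it is a $\Gamma_L(M,b)$-competitive personalized policy. More precisely,*

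$$\mathrm{OPT}\le\sum_{k=1}^LC_k\,\mathrm{ALG}_k,$$

*where $\mathrm{ALG}_k$ is its expected revenue from level $k$. In the MarkovMC model, the algorithm is non-personalized and solves one single-category assortment problem per category and customer.*

*Proof.* Let $\beta^t$ be the bid prices when customer $t$ arrives. They are nondecreasing in $t$. By Lemma 1, each $Q_j(\beta^t)$ is therefore nonincreasing in $t$.

*Feasibility.* Fix a product $j$, and let $A$ be the rate of its level. We claim that if $j$ has been sold $s$ times before visit $t$, then

$$\beta_j^t\ge\frac{(1+A/c_j)^s-1}{g(A)-1}\,Q_j(\beta^t).\tag{7}$$

This holds initially. With $Q_j$ held fixed, step 3 turns the inequality for $s$ into the inequality for $s+1$. A decrease in $Q_j$ preserves it, which proves the claim.

Let $q=\lfloor c_j/M\rfloor\ge b$. Then $c_j\le Mq+M-1\le(q/b)(Mb+M-1)$, and Bernoulli's inequality gives

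$$\Bigl(1+\frac A{c_j}\Bigr)^q\ge\Bigl(1+\frac bq\cdot\frac{A}{Mb+M-1}\Bigr)^q\ge g(A).$$

After $q$ sales, (7) thus yields $\pi_j\le0$ at all later times, and $j$ is never offered again. A customer buys $j$ at most once, so total sales of $j$ are at most $\lfloor c_j/M\rfloor$. No resource is oversold.

*Revenue.* Define

$$D_t=V^t(\beta^t)+\sum_jc_j(\beta_j^{t+1}-\beta_j^t).$$

Lemma 2 holds for every vector $\beta$, so it holds for each realization of $\beta^{T+1}$. Since $V^t(\beta^{T+1})\le V^t(\beta^t)$, we obtain on every sample path

$$\mathrm{OPT}\le\sum_{t=1}^TD_t.\tag{8}$$

Condition on the history before visit $t$, and evaluate all quantities at $\beta^t$. By (6), a product $j$ purchased on level $k$ contributes $C_kQ_j-C_{k-1}\pi_j$ to $D_t$. An outside option contributes zero, which is at most the same expression because $\pi_{0_W}=Q_{0_W}\ge0$. Hence

$$\mathbb E D_t\le V^t+\sum_W\mathbb E\bigl[C_{k(W)}Q_{I_W}-C_{k(W)-1}\pi_{I_W}\bigr].$$

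Substitute (2) for $Q$, and use (4), which holds with equality, for $\pi$. The root terms cancel $V^t$ because $C_0=1$. This gives

$$\mathbb E D_t\le\sum_WC_{k(W)}\,\mathbb E\,r_{I_W}+\sum_{(U,W)\in\mathcal E}\bigl(C_{k(U)}-C_{k(W)-1}\bigr)\,\omega_{UW}\,\mathbb E\,V_{W|I_U}.$$

Every edge satisfies $k(U)\le k(W)-1$, so the second sum is nonpositive. Summing over $t$ and taking expectations in (8) proves the revenue bound. The statement about MarkovMC follows from part 3 of Lemma 1. ∎

**Remark 1 (Display constraints).** In the personalized setting, the proof is unchanged if the algorithm and the benchmark must choose each assortment from a family closed under taking subsets. This covers cardinality limits and the rule that each item is shown at only one of its $M$ prices. The constrained version of (3) must then be solved exactly.

The following estimates are proved in Appendix A.

**Proposition 1.** *For fixed $M$ and $c$, as $L\to\infty$,*

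$$\frac1{\Gamma_L(M)}=M\bigl(\ln L+\ln\ln L+o(1)\bigr),\qquad \frac1{\Gamma_L(1,c)}\sim c\,(cL)^{1/c}.$$

*Moreover, $\Gamma_L(1,1)=1/(L+1)$ for every $L$.*

## 4. Optimality of the Competitive Ratio

We construct hard instances one category at a time. If an online seller delivers only a fraction $\gamma$ of the clairvoyant's traffic to a new category, that category is less congested for the online seller. Its additional loss is correspondingly smaller. Recursion (1) measures this effect exactly.

### 4.1 List Instances

A *list instance* is a chain of categories with the following structure.

- A *request* is a nonempty set of products in one category. A customer holding it buys its first offered member in a fixed order. If none is offered, she leaves, meaning that she buys nothing further.
- Each customer arrives with a request in the first category.
- Each product $j$ has a weight $p_j\in(0,1]$. In the last category, $p_j$ is its price.
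- In earlier categories, prices are zero. A buyer of $j$ enters the next category with a fixed request $X(j)$ with probability $p_j$, and otherwise leaves.

These instances belong to the ranking-based model of El Housni et al. (2025). To see this, add for each downstream request $X$ a dummy product with price zero whose purchase ends the visit. Use it as the initial attraction, with a ranking that lists the dummy, then $X$, then the outside option. Selling a dummy has the same effect as offering nothing.

To *attach* a list instance to a request $X$ in a new last category, set the old last-category prices to zero, keep their weights, and put $X(j)=X$ for those products. Under any policy, the expected number of customers who reach the new category equals the expected revenue in the old instance.

An instance of depth 0 has no decisions and earns 1 per customer. Attaching it to $X$ means that its customers arrive with request $X$.

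### 4.2 Randomized Algorithms

**Theorem 2.** *For all positive integers $L,M,c$ and every $\varepsilon>0$, there is a list instance of depth $L$, with $M$ products per resource and $c$ units of each resource, on which no randomized personalized algorithm is $(\Gamma_L(M)+\varepsilon)$-competitive.*

Fix $M$ and $c$. Call a list instance with these parameters, together with a finitely supported distribution over nonempty arrival sequences, *$\gamma$-hard* if $\mu=\mathbb E[\mathrm{OPT}]>0$ and every online policy has expected revenue at most $\gamma\mu$.

**Lemma 3.** *Let $\gamma>0$. If there is a $\gamma$-hard instance of depth $k-1$, then for every $\varepsilon>0$ there is a $\bigl(\gamma(1-e^{-1/(M\gamma)})+\varepsilon\bigr)$-hard instance of depth $k$.*

*Proof.* *Construction.* Let $D\ge2$ and $B$ be large integers. Set $n=D^M$ and $N=c\lceil B\mu/c\rceil$. The new category has $n$ *blocks*. Each block consists of $N/c$ resources and so holds $N$ units. Each resource is sold in classes $m=1,\dots,M$, with class $m$ priced at $D^{1-m}$.

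For $u\in\{1,\dots,n\}$, let $m(u)$ be the least $m\ge1$ with $u\le D^m$, and put $w_u=D^{-m(u)}$. For each nonempty set $Y$ of blocks, let $X_Y$ consist of the products of class $m(|Y|)$ in those blocks. Attach $B$ copies of the old instance to each $X_Y$. All copies have disjoint products and resources.

To generate arrivals, draw a uniformly random chain of block sets

$$Y_n\supset Y_{n-1}\supset\dots\supset Y_1,\qquad |Y_u|=u.$$

There are $n$ rounds, indexed in the order $u=n,\dots,1$. In round $u$, run the $B$ copies attached to $X_{Y_u}$ one after another, with independently drawn arrival sequences. A sale in the new category during this round earns $Dw_u$.

*The clairvoyant.* It follows an optimal policy in each copy. In round $u$, it sells only from the block $Y_u\setminus Y_{u-1}$, where $Y_0=\emptyset$. The number $Z_u$ of customers reaching the new category is a sum of $B$ independent, identically distributed, bounded variables with mean $\mu$. Therefore $\mathbb E\min\{Z_u,N\}/N\to1$ as $B\to\infty$. Each class accounts for at least $1-1/D$ of the sum $\sum_uw_u$, so

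$$\mathbb E[\mathrm{OPT}]\ge(1-o(1))\,DNM(1-1/D)\qquad\text{as }B\to\infty.\tag{9}$$

*An online policy.* Let $a_uN$ be its expected number of sales in the new category during round $u$.

Conditional on the earlier history, its behavior in any one copy is an online policy for the old instance, since events in the new category can be simulated with private randomness. Hence at most $B\gamma\mu\le\gamma N$ customers reach the new category per round in expectation, and $a_u\le\gamma$.

Conditional on everything observed through round $u$, the final block $Y_1$ is uniform among the $u$ blocks of $Y_u$. Its expected sales in that round are therefore $a_uN/u$. It holds only $N$ units, so $\sum_u a_u/u\le1$.

Put $\theta=e^{-1/(M\gamma)}$. The two constraints on $a_u$ give

$$\sum_uw_ua_u\le\theta+\sum_u\Bigl(w_u-\frac\theta u\Bigr)a_u\le\theta+\gamma\sum_u\Bigl(w_u-\frac\theta u\Bigr)^+.$$

The function $f(x)=(1-\theta/x)^+$ is nondecreasing on $(0,1]$ and takes values in $[0,1]$. The terms of the last sum with $m(u)=m$ therefore total at most

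$$D^{-m}\sum_{u=1}^{D^m}f(uD^{-m})\le\int_0^1f(x)\,dx+\frac1D=1-\theta+\theta\ln\theta+\frac1D.$$

Since $\gamma M\theta\ln\theta=-\theta$, the policy's expected revenue is at most

$$DN\gamma M(1-\theta+1/D).\tag{10}$$

Comparing (9) and (10), and choosing first $D$ and then $B$ large, proves the lemma. ∎

*Proof of Theorem 2.* A single customer forms a $1$-hard instance of depth 0. Apply Lemma 3 $L$ times. The map in (1) is continuous, so the errors can be chosen to give a $(\Gamma_L(M)+\varepsilon/2)$-hard instance. Averaging over its arrival sequences rules out a $(\Gamma_L(M)+\varepsilon)$-competitive algorithm. ∎

**Remark 2.** When $M=1$, all weights in this construction equal 1. By induction, all its arrival sequences have the same length $T$, and $\mathrm{OPT}=T$ on each of them, because $Z_u=B\mu\le N$.

### 4.3 Deterministic Algorithms with Finite Inventories

**Theorem 3.** *For all positive integers $L,c$ and every $\varepsilon>0$, there is a list instance of depth $L$, with $M=1$ and $c$ units of each product, on which no deterministic personalized algorithm is $(\Gamma_L(1,c)+\varepsilon)$-competitive.*

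*Proof.* All weights will equal 1, so choices are deterministic. Say that a customer is *served* if she buys in every category. Call an instance *$(\gamma,N)$-hard* if, for every deterministic policy, there is a sequence of $N$ customers who can all be served offline and of whom the policy serves at most $\gamma N$. The instance of depth 0 is $(1,c)$-hard.

Take a $(\gamma,N)$-hard instance with $N$ divisible by $c$. Add a category with $n$ products, where $n$ is a multiple of $N/c$. Attach a separate copy of the old instance to every nonempty set of new products.

Fix a deterministic policy. Initially, all new products are *active*. Repeat the following round until none remain active:

1. Consider the copy attached to the active set. Given the history, the policy acts on it as a deterministic policy for the old instance. Send a hard sequence of $N$ customers for that policy.
2. Retire the $N/c$ active products with the fewest sales so far.

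Offline, the customers of each round can be assigned to the products retired in that round. Thus all $cn$ customers can be served.

Let $n_i$ be the number of new products that the policy sells at least $i$ times. Let $P_i=n_1+\dots+n_i$, with $P_0=0$. The policy serves $P_c$ customers. We claim that

$$P_i\le\gamma\bigl(c(n-n_i)+N\bigr),\qquad i=1,\dots,c.\tag{11}$$

If $n_i=0$, this follows because total sales are at most $\gamma cn$. Otherwise, consider the end of the first round in which a product with at least $i$ sales is retired. Every product still active has at least $i$ sales, and every retired product has its final count. So at least $P_i$ sales have occurred.

Products retired in earlier rounds have fewer than $i$ sales, so there are at most $n-n_i$ of them. At most $c(n-n_i)/N+1$ rounds have therefore elapsed, each with at most $\gamma N$ sales. This proves (11).

Put $n'=n+N/c$ and substitute $n_i=P_i-P_{i-1}$ in (11). Rearranging gives

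$$\gamma cn'-P_i\ge\frac{\gamma c}{1+\gamma c}\,(\gamma cn'-P_{i-1}).$$

Consequently,

$$\frac{P_c}{cn}\le\frac{n'}n\,\gamma\Bigl(1-\Bigl(1+\frac1{\gamma c}\Bigr)^{-c}\Bigr)=\frac{n'}{n}\cdot\frac1{F(1/\gamma)},$$

where $F$ has parameters $M=1$ and $b=c$. For any $\delta>0$ and large enough $n$, the new instance is thus $(1/F(1/\gamma)+\delta,\,cn)$-hard. Iterating $L$ times and using the continuity of $F$ completes the proof. ∎

### 4.4 Special Case: Markov Chain Substitution

Overlapping requests cannot in general be represented by one transition matrix. They can be represented by inserting an extra category.

**Theorem 4.** *For all positive integers $L,M,c$ and every $\varepsilon>0$, there is a MarkovMC instance of depth $L$, with at most $M$ products and at least $c$ units per resource, on which no randomized algorithm, personalized or not, is $(\Gamma_{\lceil L/2\rceil}(M)+\varepsilon)$-competitive.*

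*Proof.* Take the instance and arrival distribution of Theorem 2 with depth $K=\lceil L/2\rceil$. Insert a routing category before each non-root category. For every request $X$ of that category and every $j\in X$, the routing category has a product $(X,j)$ with price zero. This product has its own resource, with at least $c$ units and enough never to run out.

In the routing category, the Markov chain visits the products $(X,j)$ in the order of $X$ and then moves to the outside option. A buyer of an upstream product $i$ starts at the first routing product for $X(i)$ with probability $p_i$, and at the outside option otherwise. A buyer of $(X,j)$ starts the next category at $j$. In the original non-root categories, every unavailable product leads directly to the outside option. An outside option always leads to the next outside option.

Selling $(X,j)$ and then $j$ has the same effect as selling $j$ to a customer holding request $X$. All other outcomes end the visit. Online and clairvoyant revenues are therefore the same as in the list instance. The depth is $2K-1$. If $L$ is even, append an empty category. ∎

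In these instances, the only randomness during a visit is whether the customer leaves. The clairvoyant can therefore select her entire path in advance, so the bound also holds against a non-personalized benchmark.

For large inventories, the optimal MarkovMC ratio thus lies between $\Gamma_L(M)$ and $\Gamma_{\lceil L/2\rceil}(M)$. By Proposition 1, the reciprocals of these bounds differ by $M\ln2+o(1)$ as $L\to\infty$.

## 5. Extensions

### 5.1 A Guarantee Independent of Depth

The hard instances place all revenue in the last category. When every product earns a fixed share of the revenue it generates, depth no longer matters.

**Theorem 5.** *In addition to the assumptions of Theorem 1, suppose that $Q_j(0)\le Hr_j$ for every product $j$. For any $A\ge1$, Algorithm 1 with all rates equal to $A$ satisfies*

$$\mathrm{OPT}\le A\Bigl(1+\frac H{g(A)-1}\Bigr)\mathrm{ALG}.$$

*For $M=1$ and $b\to\infty$, the best ratio over such instances of arbitrary depth is $(1+o(1))/\ln H$ as $H\to\infty$. This holds both in the personalized setting and in the non-personalized MarkovMC model.*

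*Proof.* The feasibility argument and (8) hold for any rates. Condition on the history before visit $t$, and let $R_t$ be the expected revenue of that visit. The algorithm attains equality in (5), so the expected sum of the bid prices of the purchased products is $R_t-V^t$. Using step 3 and $Q_j(\beta^t)\le Hr_j$,

$$\mathbb E D_t\le V^t+A(R_t-V^t)+\frac{AH}{g(A)-1}R_t\le A\Bigl(1+\frac H{g(A)-1}\Bigr)R_t.$$

This proves the inequality. For $M=1$ and $b\to\infty$, taking $A=\ln H+\ln\ln H$ makes the factor $\ln H+\ln\ln H+O(1)$.

For the converse, take the instance of Theorem 4 with $M=1$ and an odd depth $L\sim H/\ln^2H$. Raise every price outside the last category to $2/H$. For large $H$, all adjusted prices are at most $1+2L/H\le2$, so the hypothesis holds.

By Remark 2, $\mathrm{OPT}\ge T$. The price change adds at most $2LT/H$ to any policy's revenue. The competitive ratio is therefore at most

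$$\Gamma_{\lceil L/2\rceil}(1)+\varepsilon+2L/H.$$

Choosing $\varepsilon=1/H$ and applying Proposition 1 gives $(1+o(1))/\ln H$. ∎

### 5.2 The Role of the Markov Assumptions

The MarkovMC model shares its cross-category transitions among customers and its substitution matrix among upstream choices. A non-personalized seller needs both properties.

**Proposition 2.** *Let $L=2$ and $M=1$. For any lower bound on inventories, no positive competitive ratio holds uniformly over either of the following classes.*

(a) *MarkovMC instances in which the distributions $\lambda_i^W$ may depend on the customer and are revealed on arrival.*

(b) *Instances in which each $\phi_{W|i}$ is an MC model with its own transition matrix, and both the algorithm and the benchmark are non-personalized.*

*Proof.* We use the increasing-fare argument familiar from Ball and Queyranne (2009). Fix $h$ and let $v_k=2^{k-h}$ for $k=1,\dots,h$. Root products will have price zero and total inventory $Z$, and downstream inventory will be ample. A customer who buys no root product leaves. We construct $h$ phases with two properties:

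- If a policy sells $y_k$ root units in expectation during phase $k$, its expected revenue in that phase is at most $v_ky_k+\delta Z$.
- The benchmark can earn at least $v_kZ/2$ from phase $k$ alone.

The sequence may stop after any phase, so a $\Gamma$-competitive policy must satisfy

$$\sum_{s\le k}v_sy_s+h\delta Z\ge\Gamma v_kZ/2\qquad\text{for every }k.$$

Divide by $v_k$, sum over $k$, and use $\sum_sy_s\le Z$. This yields $\Gamma\le4/h+2^{h+1}\delta$. It remains to construct the phases with $\delta$ arbitrarily small.

(a) Use one root product and one add-on of price 1. Phase $k$ has $Z$ customers who want the root product and then want the add-on with probability $v_k$. Here $\delta=0$.

(b) Let the root products be the leaves of a complete $K$-ary tree of height $h$, each with $c$ units, so $Z=cK^h$. Number the nodes of positive depth $x=1,2,\dots$, and let $d(x)$ be the depth of $x$. For each such node, create a downstream product with price $r_x=v_{d(x)}P^x$, where $P>2^h$. These prices increase with $x$.

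A buyer of leaf $i$ has budget $r_x$ with probability $P^{-x}$ for each numbered node $x$ on the path to $i$. Otherwise her budget is zero. She buys the cheapest offered product if she can afford it. This is an MC model in which she moves up the price list, with exit probabilities that depend on $i$. If $x$ is the cheapest offered product, her expected payment lies between

$$v_{d(x)}\mathbf 1\{x\text{ is on the path to }i\}$$

and this quantity plus $1/(P-1)$.

In phase $k$, each node $x$ of depth $k$ sends $cK^{h-k}$ customers. Each wants an independent uniformly random leaf in the subtree of $x$ and accepts no substitute. The seller must fix the cheapest downstream product before learning this leaf. A node of depth at most $k$ has value at most $v_k$, and a deeper node lies on her path with probability at most $1/K$. The first property therefore holds with $\delta=1/K+1/(P-1)$.

The benchmark offers all available leaves, together with product $x$, to the customers sent by $x$. Demand for each leaf has mean $c$ and variance at most $c$. Its expected sales are thus at least $c-\sqrt c/2\ge c/2$, which gives the second property. ∎

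## 6. Conclusion

Markovian complementarity admits online guarantees that do not depend on prices or choice probabilities. With regular choice, personalization, and large inventories, recursion (1) gives the exact ratio. Under Markov chain substitution, the same guarantee needs no personalization within a visit, and the offline backward induction becomes an online algorithm through one bid-price update per sale.

Two questions remain open. The first is the exact ratio of the MarkovMC model at a fixed depth. For two categories, $M=1$, and large inventories, we show only that it lies between $\Gamma_2(1)\approx0.502$ and $1-1/e$. The second is how much randomization helps when inventories are small.

## Appendix A. Omitted Proof in Section 3

*Proof of Proposition 1.* Put $y_k=1/(M\Gamma_k(M))$. By (1),

$$y_k-y_{k-1}=\frac{y_{k-1}}{e^{y_{k-1}}-1}.$$

The sequence is increasing, and the recursion has no positive fixed point. Hence $y_k\to\infty$ and $y_k-y_{k-1}\to0$.

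Let $z(y)=e^y/y$, so that $z'(y)=z(y)(1-1/y)$. The mean value theorem gives $z(y_k)-z(y_{k-1})\to1$, and therefore $z(y_L)\sim L$. Taking logarithms yields $y_L-\ln y_L=\ln L+o(1)$. It follows that

$$y_L=\ln L+\ln\ln L+o(1).$$

For $M=1$ and $b=c$, the same fixed-point argument gives $C_k\to\infty$, and

$$C_k-C_{k-1}=\frac{C_{k-1}}{(1+C_{k-1}/c)^c-1}\sim c^c\,C_{k-1}^{\,1-c}.$$

Thus $C_k^c-C_{k-1}^c\to c^{c+1}$, which gives $C_L\sim c(cL)^{1/c}$. When $c=1$, each increment equals 1, so $C_L=L+1$. ∎
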